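\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[a4paper, margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage{booktabs}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}

\newcommand{\re}{\operatorname{Re}}
\newcommand{\cond}{\operatorname{cond}}
\newcommand{\head}[1]{\medskip\noindent\textbf{#1}\quad}
\newcommand{\done}{\hfill$\square$\par\medskip}

\title{A Maximum Principle Proof of Error Bounds for Physics-Informed Neural Networks on Linear Dynamical Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Liu, Huang and Protopapas showed that if a neural network solves a linear differential equation up to a residual of size $\varepsilon$, then its error is $O(\varepsilon)$ for strictly stable equations, and $O(\varepsilon t^m)$ when $m$ characteristic roots lie on the imaginary axis and the others are stable. The existing proofs express the error by integrals of the residual and then estimate those integrals. This paper gives a proof that inspects the equation at a single point, where a weighted modulus is largest. The resulting inequality can be multiplied over the characteristic roots, so damped, undamped and repeated roots are all treated in one step. Each of the four propositions of Liu, Huang and Protopapas follows in a few lines, under the original hypotheses and without evaluating or estimating an integral. Another choice of weight recovers their time-dependent constants and subinterval bounds.
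\end{abstract}

\section{Introduction}

A neural network trained on a differential equation comes with a residual, which can be computed, and an error, which usually cannot. Liu, Huang and Protopapas \cite{lhp22} bounded the second by the first for linear initial value problems. Their main result consists of four propositions, on first-order equations, higher-order equations, systems, and first-order equations with nonconstant coefficients. The central estimate is $O(\varepsilon t^m)$, where $\varepsilon$ bounds the residual and $m$ counts the undamped characteristic roots.

Their proof, like the shorter one they gave in \cite{lhp23}, begins by solving for the error in terms of the residual. In this paper, we show that this step can be omitted. A function that starts at zero cannot be shrinking at the moment its modulus is largest. Applied to $e^{-\sigma s}y(s)$, this observation gives
\[
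 (\sigma+\re c)\,\|y\|_\sigma\le\|y'+cy\|_\sigma,
 \qquad \|y\|_\sigma:=\sup_{0<s\le t}e^{-\sigma s}|y(s)|.
\]
For the operator $\prod_k(\mathrm{d}/\mathrm{d}s+c_k)$ we multiply these inequalities and find that the error at time $t$ is at most $\varepsilon e^{\sigma t}/\prod_k(\sigma+\re c_k)$. The choice $\sigma=1/t$ gives $O(\varepsilon t^m)$.

We make three contributions. We derive all four propositions from one maximum principle, using only the first-derivative test and standard algebra. We obtain a single formula for each class of constant-coefficient equations, valid whether or not the roots are damped or distinct. We also show that the same principle yields the finer estimates that appear within the proofs of \cite{lhp22}, so nothing is lost by the simplification.

Section \ref{sec:background} sets up the problem, and Section \ref{sec:previous} reviews the known proofs and the ideas we borrow. Section \ref{sec:proof} contains our proof, and Section \ref{sec:examples} evaluates the bounds on examples. Sections \ref{sec:conclusion} and \ref{sec:future} give a summary and a direction for further study.

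\section{Background}\label{sec:background}

Following Lagaris et al.\ \cite{lagaris} and Raissi et al.\ \cite{raissi}, one approximates the solution $u^*$ of $\mathcal{L}u^*=f$ by a network $u$ trained to make the residual $r:=\mathcal{L}u-f$ small. The initial conditions can be built into the network, for example by writing $u(t)=u_0^*+(t-t_0)\mathrm{NN}(t)$. If $\mathcal{L}$ is linear of order $n$, the error $\eta:=u-u^*$ then satisfies
\begin{equation}\label{eq:error}
 \mathcal{L}\eta=r,\qquad \eta(t_0)=\eta'(t_0)=\dots=\eta^{(n-1)}(t_0)=0.
\end{equation}
No other property of the network is used. As in \cite{lhp22}, the number $\varepsilon$ bounds the residual at every point of the domain, not only at the training points.

\section{Previous Work}\label{sec:previous}

In \cite{lhp22}, an integrating factor is applied once for each root. The iterated integrals are evaluated in closed form, and undamped roots are reached by taking limits in these expressions. The simplest earlier proof we know is in \cite[Section 5.1.1 and supplement]{lhp23}. It writes $\mathcal{L}^{-1}$ as a composition of first-order integral operators, establishes their monotonicity and commutativity, dominates each by a real one, and estimates the composition. For systems, Hillebrecht and Unger \cite{hu} combine variation of constants with a growth bound for the matrix exponential. Huseynov et al.\ \cite{hab} integrate a differential inequality for the norm of the error. Our proof of the four propositions needs no solution formula, inverse operator or matrix exponential.

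The strictly stable case is closely related to Hyers--Ulam stability. On the whole line, Miura, Miyajima and Takahasi \cite{mmt} obtained the constant $1/\prod_k|\re c_k|$. Baias and Popa \cite{bp} and Boutarfass et al.\ \cite{beo} determined best constants through explicit integral formulas. These results exclude roots on the imaginary axis.

Our ingredients are classical. The inequality in the introduction with $\sigma=0$ expresses that $-\mathrm{d}/\mathrm{d}s$ is dissipative in the supremum norm, and testing dissipativity at a maximum point is standard in semigroup theory \cite{lp,en}. Exponentially weighted norms go back to Bielecki \cite{bielecki}, and choosing the exponent last is the device used in Chernoff bounds. The factorization of $\mathcal{L}$ and the Jordan coordinates are as in \cite{lhp22}. The corollary in Section \ref{sec:tight} is a familiar comparison principle; see \cite[Section I.10]{hnw}. Our contribution is to combine these ideas into a proof of the bounds of \cite{lhp22}. None of the cited results is assumed below.

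\section{Error Bound Proof and Methodology}\label{sec:proof}

We translate time so that $t_0=0$. The domain $I$ is $(0,T]$, $(0,T)$ or $(0,\infty)$. For an equation of order $n$, the functions $u$ and $u^*$ are $n$ times differentiable on $I$. Their derivatives of orders $0,\dots,n-1$ extend continuously to $0$ and agree there, so that Eq.~\ref{eq:error} holds.

Fix $t\in I$. A function $y:[0,t]\to\mathbb{C}$ is \emph{admissible} if it is continuous, differentiable on $(0,t]$, and $y(0)=0$. A \emph{weight} is a continuous function $g:[0,t]\to\mathbb{R}$ with a left derivative $g'$ on $(0,t]$. We put
\[
 \|y\|_g:=\sup_{0<s\le t}e^{-g(s)}|y(s)|,
\]
and write $\|y\|_\sigma$ when $g(s)=\sigma s$ with $\sigma\ge0$. Note that $|y(t)|\le e^{\sigma t}\|y\|_\sigma$, and that $|r|\le\varepsilon$ implies $\|r\|_\sigma\le\varepsilon$.

\head{Lemma}
Let $y$ be admissible, $g$ a weight, and $c:(0,t]\to\mathbb{C}$ any function. Then there is a point $s\in(0,t]$ with
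\begin{equation}\label{eq:max}
 \big(g'(s)+\re c(s)\big)\,\|y\|_g\le e^{-g(s)}\,\big|y'(s)+c(s)y(s)\big|.
\end{equation}
In particular, if $c=\lambda+i\omega$ is constant, then
\begin{equation}\label{eq:key}
 (\sigma+\lambda)\,\|y\|_\sigma\le\|y'+cy\|_\sigma .
\end{equation}

\head{Proof}
We may assume $y\not\equiv0$. Let $e^{-g}|y|$ attain its maximum at $s$. Then $y(s)\ne0$, so $s>0$. The left derivative of $\log|y|-g$ at this maximum is nonnegative, which means that $\re(y'/y)\ge g'$ at $s$. Hence, at $s$,
\[
 |y'+cy|\ \ge\ |y|\,\re\big(y'/y+c\big)\ \ge\ (g'+\re c)\,|y| .
\]
Multiplying by $e^{-g(s)}$ gives Eq.~\ref{eq:max}. \done

\subsection{First-Order Equations with Constant Coefficients}\label{sec:first}

\head{Proposition 1}
Let $c=\lambda+i\omega$, and suppose that $|u'+cu-f|\le\varepsilon$ on $I$ and $u(0)=u_0^*\ne0$. Let $u^*_{\mathrm{nat}}(t)=u_0^*e^{-ct}$ be the natural response. Then, for all $t\in I$,
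\begin{enumerate}[a)]
 \item $|\eta(t)|\le\varepsilon/\lambda$ if $\lambda>0$;
 \item $|\eta(t)/u^*_{\mathrm{nat}}(t)|\le\varepsilon/(-\lambda|u_0^*|)$ if $\lambda<0$;
 \item $|\eta(t)|\le e\,\varepsilon t$ and $|\eta(t)/u^*_{\mathrm{nat}}(t)|\le e\,\varepsilon t/|u_0^*|$ if $\lambda=0$. Both are $O(\varepsilon t)$.
\end{enumerate}

\head{Proof}
Eq.~\ref{eq:key} gives $(\sigma+\lambda)|\eta(t)|\le\varepsilon e^{\sigma t}$ whenever $\sigma+\lambda>0$. Take $\sigma=0$ for a). Take $\sigma=1/t$ for c), where $|u^*_{\mathrm{nat}}|\equiv|u_0^*|$.

Part b) is part a) with time reversed. The function $z(s):=\eta(t-s)-\eta(t)e^{cs}$ satisfies $z(0)=0$ and $z'(s)-cz(s)=-r(t-s)$ for $0\le s<t$. As $\re(-c)=-\lambda>0$, the argument for a) gives $|z(s)|\le\varepsilon/(-\lambda)$ for $s<t$, and by continuity for $s=t$. Finally, $|z(t)|=e^{\lambda t}|\eta(t)|=|u_0^*|\,|\eta(t)/u^*_{\mathrm{nat}}(t)|$. \done

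\subsection{Higher-Order Equations with Constant Coefficients}\label{sec:higher}

\head{Proposition 2}
Suppose that $|u^{(n)}+a_{n-1}u^{(n-1)}+\dots+a_0u-f|\le\varepsilon$ on $I$, and write
\[
 x^n+a_{n-1}x^{n-1}+\dots+a_0=\prod_{k=1}^n(x+c_k),\qquad c_k=\lambda_k+i\omega_k .
\]
For every $t\in I$ and every $\sigma\ge0$ such that all $\sigma+\lambda_k>0$,
\begin{equation}\label{eq:main}
 |\eta(t)|\le\frac{\varepsilon\,e^{\sigma t}}{\prod_{k=1}^n(\sigma+\lambda_k)} .
\end{equation}
In particular, if all $\lambda_k\ge0$, exactly $m$ of them vanish, and $\Lambda$ is the product of the others, then
\begin{equation}\label{eq:tm}
 |\eta(t)|\le\frac{e}{\Lambda}\,\varepsilon t^m=O(\varepsilon t^m).
\end{equation}

\head{Proof}
Put $y_0:=\eta$ and $y_k:=y_{k-1}'+c_ky_{k-1}$, so that $y_n=r$. The functions $y_0,\dots,y_{n-1}$ are linear combinations of $\eta,\dots,\eta^{(n-1)}$, hence admissible. Applying Eq.~\ref{eq:key} to each in turn gives
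\[
 \|\eta\|_\sigma\prod_{k=1}^n(\sigma+\lambda_k)\le\|r\|_\sigma\le\varepsilon ,
\]
and Eq.~\ref{eq:main} follows. For Eq.~\ref{eq:tm}, take $\sigma=1/t$. Then $e^{\sigma t}=e$, and the product is at least $\Lambda t^{-m}$. \done

\subsection{Systems of First-Order Equations with Constant Coefficients}\label{sec:system}

Here $|\cdot|_p$, $1\le p\le\infty$, denotes the $p$-norm on $\mathbb{C}^n$ and its induced matrix norm, and $\cond(M):=|M|_p|M^{-1}|_p$.

\head{Proposition 3}
Suppose that $|\mathbf{u}'+A\mathbf{u}-\mathbf{f}|_p\le\varepsilon$ on $I$, where $A\in\mathbb{C}^{n\times n}$. Let $J=M^{-1}AM$ be a Jordan form of $A$, whose $k$-th block has size $n_k$ and eigenvalue $c_k=\lambda_k+i\omega_k$. For every $t\in I$ and every $\sigma\ge0$ such that all $\sigma+\lambda_k>0$,
\begin{equation}\label{eq:system}
 |\boldsymbol{\eta}(t)|_p\le n^{1/p}\cond(M)\,\varepsilon\,e^{\sigma t}\,\max_k\sum_{j=1}^{n_k}\frac{1}{(\sigma+\lambda_k)^j}.
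\end{equation}
In particular, if all $\lambda_k>0$, the choice $\sigma=0$ gives $|\boldsymbol{\eta}|_p=O(\varepsilon)$.

\head{Proof}
The vector $\mathbf{v}:=M^{-1}\boldsymbol{\eta}$ satisfies $\mathbf{v}'+J\mathbf{v}=\tilde{\mathbf{r}}:=M^{-1}\mathbf{r}$, and each entry of $\tilde{\mathbf{r}}$ has modulus at most $\beta:=|M^{-1}|_p\,\varepsilon$. Number the entries in the $k$-th block from the bottom up, and put $v_0:=0$. Then $v_j'+c_kv_j=\tilde r_j-v_{j-1}$, so Eq.~\ref{eq:key} gives
\[
 (\sigma+\lambda_k)\|v_j\|_\sigma\le\beta+\|v_{j-1}\|_\sigma,
 \qquad\text{and hence}\qquad
 \|v_j\|_\sigma\le\beta\sum_{l=1}^{j}(\sigma+\lambda_k)^{-l}.
\]
Now use $|\boldsymbol{\eta}(t)|_p\le|M|_p\,n^{1/p}$ times the largest modulus of an entry of $\mathbf{v}(t)$. \done

For $\sigma=0$, Eq.~\ref{eq:system} has exactly the constant found in \cite{lhp22}. If all $\lambda_k\ge0$ and some vanish, then $\sigma=1/t$ gives $O(\varepsilon t^d)$ for $t\ge1$, where $d$ is the size of the largest undamped block.

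\subsection{First-Order Equations with Nonconstant Coefficients}\label{sec:nonconstant}

Let $p,q:I\to\mathbb{R}$. As in \cite{lhp22}, we assume that $p$ has an antiderivative $P$ that extends continuously to $0$. Nothing is required of $q$.

\head{Proposition 4}
Suppose that $|u'+(p+iq)u-f|\le\varepsilon$ on $I$, and that $p(s)\ge0$ for all $s>t_*$, where $t_*\in I$. Put $b:=\max_{[0,t_*]}P-\min_{[0,t_*]}P$. Then, for all $t\in I$,
\[
 |\eta(t)|\le e^{1+b}\,\varepsilon t=O(\varepsilon t).
\]

\head{Proof}
Take the weight $g(s):=s/t-P(\min\{s,t_*\})$. Its left derivative is $1/t-p(s)$ for $s\le t_*$ and $1/t$ for $s>t_*$, so $g'+p\ge1/t$ throughout. By Eq.~\ref{eq:max}, there is $s\in(0,t]$ with $t^{-1}e^{-g(t)}|\eta(t)|\le e^{-g(s)}\varepsilon$. Since $g(t)-g(s)\le1+b$, the claim follows. \done

This completes the proof of the four propositions of \cite{lhp22}.

\subsection{Changing the Weight for a Tightened Error Bound}\label{sec:tight}

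The choice $\sigma=1/t$ costs a constant factor, which does not affect the statements above. For numerical use one may want the finer estimates derived within the proofs of \cite{lhp22}, including those on subintervals. They follow from the Lemma by taking the logarithm of the desired bound as the weight.

\head{Corollary}
Let $y$ be admissible and $c=p+iq$, with $p,q,P$ as at the start of Section \ref{sec:nonconstant}; the sign of $p$ is arbitrary. Let $w\ge0$ be continuous on $[0,t]$, with left derivative $w'$. If $|y'+cy|\le w'+pw$ on $(0,t]$, then $|y|\le w$ on $[0,t]$.

\head{Proof}
For $\delta>0$, the function $W(s):=w(s)+\delta e^{s-P(s)}$ is positive and satisfies $W'+pW>|y'+cy|$. Eq.~\ref{eq:max} with $g=\log W$ gives a point at which
\[
 (W'+pW)\max_{[0,t]}\frac{|y|}{W}\le|y'+cy|<W'+pW .
\]
Thus $|y|<W$. Let $\delta\to0$. \done

As a first application, number the factors in Proposition 2 so that $\lambda_1=\dots=\lambda_m=0$. Eq.~\ref{eq:key} with $\sigma=0$, applied to the remaining factors, gives $|y_m|\le\varepsilon/\Lambda$. The Corollary with $w=\varepsilon s^j/(j!\,\Lambda)$ bounds $|y_{m-j}|$ by $w$ for $j=1,\dots,m$ in turn. Therefore
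\begin{equation}\label{eq:factorial}
 |\eta(t)|\le\frac{\varepsilon t^m}{m!\,\Lambda},
\end{equation}
which is the closed-form bound of \cite{lhp23}.

Next, let $\rho$ be a bounded, left-continuous majorant of $|r|$ on $(0,t]$. It may be the constant $\varepsilon$, or a step function whose value on each subinterval $(t_{i-1},t_i]$ bounds the residual there, or $|r|$ itself when $r$ is continuous. The function
\[
 w(s)=(K_p\rho)(s):=\int_0^s e^{P(\tau)-P(s)}\rho(\tau)\,\mathrm{d}\tau
\]
satisfies $w'+pw=\rho$. Applying the Corollary to $\eta$, to $y_{n-1},\dots,y_0$, and to $v_1,v_2,\dots$, respectively, we obtain
\begin{align}
 |\eta|&\le K_p\rho &&\text{in Sections \ref{sec:first} and \ref{sec:nonconstant}},\label{eq:t1}\\
 |\eta|&\le K_{\lambda_1}\cdots K_{\lambda_n}\rho &&\text{in Section \ref{sec:higher}},\label{eq:t2}\\
 |v_j|&\le\sum_{l=1}^{j}K_{\lambda_k}^{\,j-l+1}\rho_l &&\text{in Section \ref{sec:system}},\label{eq:t3}
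\end{align}
where $\rho_l$ is such a majorant of $|\tilde r_l|$. Step functions give the subinterval bounds of \cite{lhp22}. Constants give its closed-form bounds, as checked in Appendix \ref{app:closed}.

\section{Worked Examples}\label{sec:examples}

Table \ref{tab:examples} evaluates our bounds on the constant-coefficient test problems of \cite{lhp22}. The system there has Jordan blocks of sizes $3,2,1$ with eigenvalues $4,3,2$, and an orthogonal $M$. The entries are computed by hand and hold for every network with residual at most $\varepsilon$.

\begin{table}[ht]
 \centering
 \begin{tabular}{lccc}
  \toprule
  Equation & $\sigma$ & Eq.~\ref{eq:main} or Eq.~\ref{eq:system} & Stated in \cite{lhp22}, recovered in Section \ref{sec:tight}\\
  \midrule
  $u'+3u=f$ & $0$ & $\varepsilon/3$ & $\varepsilon(1-e^{-3t})/3$\\
  $u''+4u'+3u=f$ & $0$ & $\varepsilon/3$ & $\varepsilon(2+e^{-3t}-3e^{-t})/6$\\
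  $u''+u=f$ & $2/t$ & $e^2\varepsilon t^2/4$ & $\varepsilon t^2/2$\\
  $6\times6$ system, $p=2$ & $0$ & $\sqrt6\,\varepsilon/2$ & at most $\sqrt6\,\varepsilon/2$\\
  \bottomrule
 \end{tabular}
 \caption{Error Bounds for the Test Problems of \cite{lhp22}}
 \label{tab:examples}
\end{table}

The free parameter is also useful for weak damping. Consider $u''+2\lambda u'+(1+\lambda^2)u=f$ with $\lambda=10^{-3}$ at $t=3$. Eq.~\ref{eq:factorial} gives $10^6\varepsilon$. Eq.~\ref{eq:main} with $\sigma=2/3$ gives less than $17\varepsilon$, and the integral bound in Eq.~\ref{eq:t2} gives at most $4.5\varepsilon$.

\section{Conclusion}\label{sec:conclusion}

We have proved the error bounds of \cite{lhp22} by evaluating the equation at the maximum of a weighted modulus. Each first-order factor costs at most $1/(\sigma+\lambda_k)$, and the power $t^m$ appears when $\sigma=1/t$. The same lemma handles systems and nonconstant coefficients, and it recovers the tightened bounds.

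\section{Future Work}\label{sec:future}

The Lemma allows an arbitrary time-dependent coefficient. It should therefore be useful for higher-order operators that factor into nonconstant first-order terms, and for time-dependent systems in triangular form. A natural question is whether such factorizations can be computed cheaply, with certified accuracy, for the equations met in practice.

\appendix

\section{Closed Forms of the Bounds in Section \ref{sec:tight}}\label{app:closed}

This appendix only matches our notation with that of \cite{lhp22}; no proof above depends on it.

For constant $\lambda$, the operator $K_\lambda$ is convolution with $e^{-\lambda s}$. Hence $K_{\lambda_1}\cdots K_{\lambda_n}1$ has Laplace transform $z^{-1}\prod_k(z+\lambda_k)^{-1}$. If the $\lambda_k$ are distinct and nonzero, partial fractions give
\[
 (K_{\lambda_1}\cdots K_{\lambda_n}1)(t)=\frac{1}{\prod_j\lambda_j}-\sum_{k=1}^n\frac{e^{-\lambda_kt}}{\lambda_k\prod_{j\ne k}(\lambda_j-\lambda_k)},
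\]
which is the function $\phi_n$ of \cite{lhp22}. The left side is continuous in the $\lambda_k$, so it also equals the limits of $\phi_n$ at repeated or vanishing $\lambda_k$.

The $j$-fold convolution of $e^{-\lambda s}$ is $s^{j-1}e^{-\lambda s}/(j-1)!$. Integrating by parts,
\[
 (K_\lambda^{\,j}1)(t)=\int_0^t\frac{s^{j-1}e^{-\lambda s}}{(j-1)!}\,\mathrm{d}s
 =\frac{1}{\lambda^j}\Bigg(1-e^{-\lambda t}\sum_{l=0}^{j-1}\frac{(\lambda t)^l}{l!}\Bigg)\qquad(\lambda\ne0),
\]
and the integral equals $t^j/j!$ when $\lambda=0$. This is the function $h_j$ of \cite{lhp22}. With $\rho_l\equiv|M^{-1}|_p\,\varepsilon$, the right side of Eq.~\ref{eq:t3} becomes $|M^{-1}|_p\,\varepsilon\,H_j$, where $H_j=h_1+\dots+h_j$.

\end{document}
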